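# Approximate Nash Equilibria in Multiplayer Polytopal Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a polytopal stochastic game, the owner of the current state picks a distribution from a polytope, and the other players see only the state drawn from it. We ask whether these games have equilibria when every player has an objective of her own. The classical argument for turn-based games punishes a deviation as soon as it is seen, so it does not apply. We prove that for finitely many states and players, bounded Borel prefix-independent payoffs and any $\varepsilon>0$, there is an $\varepsilon$-Nash equilibrium. Its strategies are deterministic and use only vertices of the polytopes. The result extends to any mixture of reachability, $\omega$-regular, discounted and average reward objectives, and to total rewards in almost surely stopping games. A two-player game with four states shows that exact equilibria need not exist.

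## 1 Introduction

Stochastic games model systems in which several components take decisions under random disturbances. The probabilities involved are seldom known precisely. For this reason Castro and D'Argenio [3] introduced *polytopal stochastic games* (PSGs), where the player to move selects a polytope of distributions and a point in it. They treat two players with opposite goals. For their objectives, they show that such a game is determined and can be solved on the vertices of its polytopes.

Components often have goals that differ without being opposite, and then the question is whether there is an equilibrium. Here one feature of the semantics in [3] becomes important: a strategy depends only on the sequence of *states*. Nobody else sees which point of a polytope was chosen. This is harmless in [3], where optimal strategies are memoryless. Equilibria of turn-based games, however, are usually built from threats. A player who moves to another point of her polytope may profit without producing any event that was impossible before.

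We show that approximate equilibria exist nevertheless. Every finite multiplayer PSG with bounded, Borel, prefix-independent payoffs has an $\varepsilon$-equilibrium for every $\varepsilon>0$ (Theorem 1). We assume nothing about irreducibility or the supports of the distributions, and we use no public randomization. The equilibrium strategies are deterministic and choose vertices, while a deviating player may randomize over whole polytopes. Corollary 1 covers the objectives of [3] and the $\omega$-regular ones. Proposition 1 shows that $\varepsilon$ cannot be $0$.

The main difficulty is that backward induction can stall. All players may prefer to wait for a promised payoff that nobody is willing to bring about. We show that the induction can always be steered to payoffs from which it continues.

*Related work.* When moves are visible, turn-based games with bounded Borel payoffs have $\varepsilon$-equilibria by an argument of Mertens and Neyman [10]. Finite ones with average rewards have exact equilibria [13]. Recent preprints obtain $\varepsilon$-equilibria even with simultaneous moves, but they assume that actions [15] or mixed actions [16] are observed. With hidden actions and simultaneous moves, Flesch, Thuijsman and Vrieze [5] showed that $\varepsilon$-equilibria for average rewards may fail to exist. The folk theorem of [6] allows imperfect public monitoring, but concerns discounted irreducible games. We know of no earlier existence theorem for undiscounted turn-based games with hidden moves and an arbitrary transition structure.

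Several of our tools are borrowed. Lemma 1 is Martin's argument [9], also used in [8], written for strategies that see only states. Generating equilibrium payoffs from continuation payoffs goes back to [1]. The identification of a deviating player is due to Alon et al. [2], and Lemma 2 uses a simple turn-based version. Lemma 3(d) is a hidden-move analogue of the solvable states and subgames of [14, 4]. Keeping some player willing to stop is an idea from quitting games [11], and our example adapts one from [12]. The new ingredient is the induction in Section 5.

*Outline of the paper.* Section 2 gives the example. Section 3 fixes the model. Section 4 introduces an auxiliary notion of equilibrium and its closure properties. Section 5 proves the main theorem. The proofs omitted from Sections 3 and 4 are in the Appendix.

## 2 Two robots and a stuck gate

We borrow the robots of [3]. Rigoborto (player 1) and Roborta (player 2) take turns pushing a stuck gate, and Rigoborto starts. The robot whose turn it is chooses a success probability in $[0,\frac12]$. The other sees only whether the gate opened.

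There are four states. At $s_i$, player $i$ picks $p\in[0,\frac12]$. The play moves to the absorbing state $e_i$ with probability $p$, and to $s_{3-i}$ otherwise. Thus each polytope is a segment or a point. Both robots maximize their average reward, and the rewards are as follows.

| | $s_1,s_2$ | $e_1$ | $e_2$ |
|---|---|---|---|
| Rigoborto | $1$ | $1/2$ | $0$ |
| Roborta | $0$ | $1$ | $1/2$ |

If efforts were visible, there would be an exact equilibrium: Rigoborto always pushes fully, and Roborta starts pushing fully as soon as he does not. With hidden efforts she cannot tell laziness from bad luck.

**Proposition 1.** *This game has no exact Nash equilibrium from $s_1$.*

*Proof.* Suppose it has one. Every unabsorbed history has positive probability, so the continuation after it is again an equilibrium.

Roborta can always secure $1/2$ by pushing fully forever. If the gate stayed closed forever with positive probability, her continuation payoff after $k$ unsuccessful turns would tend to $0$. Hence the gate opens almost surely.

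Suppose Roborta chooses $p>0$ at some turn. Then her continuation payoff after a failure is at most $1/2$, so $e_1$ has probability $0$ from then on. Rigoborto's continuation payoff at the next turn is therefore $0$, although he can secure $1/4$. Hence Roborta never pushes. But then Rigoborto receives $1/2$, and he would receive $1$ by never pushing. ∎

Here an $\varepsilon$-equilibrium is easy to find: Rigoborto pushes fully, and Roborta joins in after a long deadline. In general, several players may race one another to end the game, and each failed attempt is invisible. A deadline does not settle such a race.

## 3 Preliminaries

**Definition 1.** A *multiplayer PSG* has players $1,\dots,n$ and a finite set $S$ of states. Each state $s$ has an owner $o(s)$ and a nonempty finite set $\Theta(s)$ of nonempty polytopes of distributions on $S$. Each player $i$ has a bounded Borel *payoff* $f_i:S^\omega\to\mathbb R$.

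As in [3], a *strategy* of player $i$ assigns to each history in $S^+$ ending in a state $s$ of hers a probability measure on the pairs $(K,\mu)$ with $\mu\in K\in\Theta(s)$. The next state is drawn from $\mu$. A strategy profile is an *$\varepsilon$-equilibrium* if, from every initial state, no player can raise her expected payoff by more than $\varepsilon$ by changing her own strategy.

A payoff is *prefix-independent* if $f_i(s\rho)=f_i(\rho)$ for all $s\in S$ and $\rho\in S^\omega$. Until Corollary 1, all payoffs are prefix-independent and, after rescaling, take values in $[0,1]$.

The *actions* at $s$ are the vertices of the polytopes in $\Theta(s)$. They form a finite set $A(s)$, and we regard each action as attached to its state. A strategy is *pure* if it always selects a single action; in the terms of [3], it is deterministic and extreme. Under any strategy, the law of the next state is a convex combination of actions. A linear inequality that holds for all actions therefore holds for every choice. We write $a\cdot z=\sum_t a(t)z(t)$.

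**Lemma 1.** *There are numbers $v_i(s)\in[0,1]$ such that, for every $\delta>0$ and from every $s$:*

- *player $i$ has a pure strategy that secures $v_i(s)-\delta$;*
- *the other players have pure strategies that hold her to $v_i(s)+\delta$.*

*Moreover, $v_i(s)=\max_{a\in A(s)}a\cdot v_i$ if $o(s)=i$, and $v_i(s)=\min_{a\in A(s)}a\cdot v_i$ otherwise.*

An action $a\in A(s)$ is *conservative* if $a\cdot v_{o(s)}=v_{o(s)}(s)$. Every state has one. A conservative action satisfies $a\cdot v_j\ge v_j(s)$ for all players $j$. An arbitrary action satisfies this for all $j\ne o(s)$.

An *edge* is a pair $(s,t)$ with $a(t)>0$ for some $a\in A(s)$. Let $U\subseteq S$ and $s\in U$.

- An action at $s$ is *$U$-internal* if its support lies in $U$. Otherwise it is a *$U$-exit*.
- An edge $(s,t)$ is an *arc of $U$* if $a(t)>0$ for some $U$-internal $a\in A(s)$. Otherwise it is *$U$-external*.

An external edge may end inside $U$. An action gives positive probability to external edges exactly when it is an exit.

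A nonempty set $D$ is a *component* if its arcs make it strongly connected. Every singleton counts as a component. Taking a bottom strongly connected part of the arcs of $U$ shows:

**(F1)** Every nonempty $U$ contains a component $D$ all of whose exits are $U$-exits.

A *core* is a bottom strongly connected part of the graph on $S$ formed by the edges of conservative actions. A core is a component, and none of its exits is conservative. Each $v_i$ is constant on a core, because the set of states where it attains its maximum on the core is closed under conservative actions. Every nonempty set closed under conservative actions contains a core. Hence:

**(F2)** Every nonempty set that contains no core has a conservative exit.

## 4 Plans with alarms

We first pretend that all players can be punished at once. A *plan* from $s$ is a pure profile $\sigma$ together with a prefix-free set $L$ of histories starting at $s$, called *alarms*. It defines modified payoffs
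$$
g_i(\rho)=\begin{cases}v_i(t)&\text{if $\rho$ has a prefix in $L$ that ends in $t$,}\\ f_i(\rho)&\text{if $\rho$ has no prefix in $L$.}\end{cases}
$$
The plan is *$\delta$-stable* if no player $i$ can raise the expectation of $g_i$ by more than $\delta$ by deviating. Its *outcome* is the vector $x=(x_0,x_1,\dots,x_n)$, where $x_0$ is the probability of an alarm under $\sigma$ and $x_i=\mathbb E^\sigma_s[g_i]$.

**Definition 2.** For $s\in S$, let
$$
X(s)=\bigcap_{\delta>0}\overline{\{\text{outcomes of $\delta$-stable plans from } s\}}.
$$

Each $X(s)$ is a compact subset of $[0,1]^{n+1}$. The next lemma says that improbable alarms can be replaced by real punishments.

**Lemma 2.** *If every $X(s)$ contains a point with $x_0=0$, then the game has a pure $\varepsilon$-equilibrium for every $\varepsilon>0$.*

The idea is to follow the conditional probability of an alarm along the play. If it rises from $\delta$ to $1$, the moves of some player have multiplied it by at least $\delta^{-1/n}$. That player is punished.

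It remains to find such points. Let $D$ be a component. A *labelling* of $D$ assigns a point $w(s,t)\in X(t)$ to every $D$-external edge $(s,t)$. For a $D$-exit $a\in A(s)$, put
$$
p_a=\sum_{t:\,(s,t)\text{ external}}a(t),\qquad r(a)=\frac1{p_a}\sum_{t:\,(s,t)\text{ external}}a(t)\,w(s,t).
$$
For each player $i$ define, with $\max\emptyset=-\infty$,
$$
m_i=\max\{r_i(a): a\text{ is a $D$-exit at a state of } i\},\qquad V_i=\max_{s\in D}v_i(s),\qquad M_i=\max(m_i,V_i).
$$
A player who is promised at least $M_i$ gains nothing by leaving $D$ or by provoking an alarm inside it.

**Lemma 3.**

- **(a)** *Every $x\in X(s)$ satisfies $x_i\ge v_i(s)$ for all players $i$. Moreover, $(1,v_1(s),\dots,v_n(s))\in X(s)$.*
- **(b)** *Fix $s$, and choose $z(t)\in X(t)$ for every edge $(s,t)$. If $a\in A(s)$ maximizes $a\cdot z_{o(s)}$, then $a\cdot z\in X(s)$.*
- **(c)** *Let $D$ be a labelled component, $t\in D$ and $x\in X(t)$. If $x_i\ge M_i$ for all players $i$, then $x\in X(s)$ for all $s\in D$.*
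- **(d)** *Every core has a state $s$ such that $X(s)$ contains a point with $x_0=0$.*

Item (b) is one step of backward induction. In (c), the players travel to $t$ under a long deadline. In (d), each player follows a strategy that nearly secures her own value, and an alarm is raised if the play becomes atypical.

## 5 Constructing equilibria

From now on, we use only the compactness of the sets $X(s)$ and Lemma 3. Distances are Euclidean. Recall that the distance to a convex set is a convex function.

Fix a labelled component $D$. Player $i$ is *active* if at least one of the following holds:

- $v_i$ is not constant on $D$;
- she has a conservative $D$-exit;
- $m_i>V_i$.

A point $x$ is *low* if $x_i\le M_i$ for some active player $i$. Otherwise it is *high*. Let $C$ be the convex hull of the points $r(a)$, taken over all $D$-exits $a$.

For an inactive player, $v_i$ equals $M_i$ throughout $D$. So Lemma 3(a) and (c) give:

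**(F3)** A high point $x\in X(t)$ with $t\in D$ satisfies $x_i\ge M_i$ for all $i$, and it belongs to $X(s)$ for all $s\in D$.

We also need:

**(F4)** If $i$ has a conservative exit $a$ at a state $s$ with $v_i(s)=V_i$, then $m_i\ge V_i$.

Indeed, $a\cdot v_i=V_i$, and arcs lead to states where $v_i\le V_i$. The conditional mean of $v_i$ over the external edges is therefore at least $V_i$. By Lemma 3(a), so is $r_i(a)$.

Call a component $D$ *good* if, for every labelling, some $X(s)$ with $s\in D$ contains a low point of $C$. Membership in $C$ says that the point is an average of what the exits pay. Lowness is what makes the induction work.

We first show that good components suffice to propagate points through a set of states.

**Lemma 4.** *Let $U$ be a nonempty set in which every component is good. Suppose that some $U$-external edges, including all edges that leave $U$, carry labels $w(s,t)\in X(t)$. Let $W$ be a nonempty compact convex set. Assume that whenever an action gives positive probability to labelled edges, the conditional mean of the labels under that action lies in $W$. Then $X(s)\cap W\ne\emptyset$ for all $s\in U$.*

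*Proof.* For $s\in U$, let $z(s)$ be a point of $X(s)$ nearest to $W$. Let $\Delta$ be the largest of these distances, and let $U'$ be the set of states attaining it. Suppose $\Delta>0$.

By (F1), take a component $D\subseteq U'$ whose exits are $U'$-exits. All labelled edges starting in $D$ are $D$-external. Keep their labels, and give every other $D$-external edge $(s,t)$ the label $z(t)$.

For a $D$-exit $a$, the point $r(a)$ is a convex combination of a point of $W$ and points $z(t)$ with $t\in U$. Since $a$ can leave $U'$, positive weight falls on the point of $W$ or on some $z(t)$ with $t\notin U'$. Hence every $r(a)$, and so every point of $C$, is at distance less than $\Delta$ from $W$. Since $D$ is good, such a point lies in $X(s)$ for some $s\in U'$. This contradicts the definition of $U'$. ∎

The following proposition is the central step.

**Proposition 2.** *Every component that contains no core is good.*

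*Proof.* We use induction on $|D|$. Fix a labelling $w$ of $D$. For a smaller labelled component $D'$, we write $r',m_i',V_i',M_i',C'$ for the corresponding objects.

By (F2), some player has a conservative exit. Thus $C\neq\emptyset$ and that player is active, so the points $(1,v(s))$ of Lemma 3(a), for $s\in D$, are low. The low points of $\bigcup_{s\in D}X(s)$ therefore form a nonempty compact set. Let $y$ be one that is nearest to $C$, and suppose for a contradiction that $y\notin C$.

Put $W=\operatorname{conv}(C\cup\{y\})$. Every point of $W\setminus\{y\}$ is nearer to $C$ than $y$ is. Consequently,
$$
\text{for } s\in D,\text{ every point of } X(s)\cap W \text{ other than } y \text{ is high.}\tag{1}
$$

Below, the $D$-external edges always keep their labels $w$, and arcs of $D$ always receive points of $W$. The external edges together contribute $p_a\,r(a)$ to the mean under an exit $a$. So every point produced by Lemma 3(b) lies in $W$, and $C'\subseteq W$ for every smaller component labelled in this way.

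**Step 1: $y\in X(s)$ for all $s\in D$.**

Let $Y=\{s\in D:y\in X(s)\}$, which is nonempty. Suppose that $U=D\setminus Y$ is nonempty too. By (1) and (F3), the compact set $H=X(s)\cap W$ is the same for all $s\in U$. Its points are high, and they belong to $X(t)$ for every $t\in D$.

All components in $U$ are good by induction. Apply Lemma 4 with the labels $w$ on $D$-external edges and $y$ on arcs of $D$ that enter $Y$. This shows that $H\neq\emptyset$.

For each player $i$, let $z^i$ minimize the $i$-th coordinate over $H$, and put $\ell_i=z^i_i$. Then $\ell_i\ge M_i$, and the inequality is strict if $i$ is active in $D$.

By (F1), take a component $D'\subseteq U$ whose exits are $U$-exits. Label each $D'$-external edge $(s,t)$ as follows:

1. by $w(s,t)$, if it is $D$-external;
2. by $y$, if it is an arc of $D$ with $t\in Y$;
3. by $z^{o(s)}$, if it is an arc of $D$ with $t\in U$.

Every $D'$-exit gives positive probability to an edge of the first or second kind. By induction, some point of $H$ is low for $D'$. Hence there is a player $i$, active in $D'$, with $\ell_i\le M_i'$.

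*Claim.* We have $y_i\ge\ell_i$, and some edge $(s,t)$ of the second kind has $o(s)=i$.

Suppose first that $\ell_i>M_i$. For a $D'$-exit $a$ of player $i$, the number $r'_i(a)$ is an average over the three kinds of edges. They contribute $r_i(a)\le m_i<\ell_i$, then $y_i$, and then $\ell_i$. If the claim failed, every such average would be below $\ell_i$. Since $V_i'\le V_i<\ell_i$, we would get $M_i'<\ell_i$, a contradiction.

Suppose now that $\ell_i=M_i$. Then $i$ is inactive in $D$, so $v_i$ equals $\ell_i$ on $D$, and $y_i\ge\ell_i$ by Lemma 3(a). If she had no edge of the second kind, all her $D'$-exits would be $D$-exits. None of them would be conservative, and each would have $r'_i(a)\le\ell_i=V_i'$. She would then be inactive in $D'$. This proves the claim.

Fix the edge $(s,t)$ given by the claim. The set $H'=\{x\in H:x_i\le y_i\}$ is nonempty and compact. Among its points with the largest $i$-th coordinate, let $x$ be one nearest to $y$.

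Apply Lemma 3(b) at $s$, with $w$ on the $D$-external edges, $y$ on $(s,t)$, and $x$ on all other arcs of $D$. Since $m_i\le x_i\le y_i$, no action gives player $i$ more than $y_i$. The result of an optimal action therefore lies in $H'$. By the choice of $x$, no action gives her more than $x_i$.

On the other hand, $(s,t)$ is an arc of $D$, so some $D$-internal action $b$ has $\beta=b(t)>0$. This action yields
$$
x'=(1-\beta)x+\beta y,\qquad x'_i\ge x_i .
$$
Thus $b$ is optimal, $x'\in H'$ and $x_i'=x_i$. But $x\ne y$, so $x'$ is nearer to $y$ than $x$ is. This contradiction completes Step 1.

**Step 2: $y_i>m_i$ for every active player $i$.**

Suppose that $i$ is active and $y_i\le m_i$. Let $a\in A(s)$ be an exit of hers with $r_i(a)=m_i$. By Step 1, we may apply Lemma 3(b) at $s$ with $y$ on all arcs.

Internal actions give her $y_i$, and $a$ gives her at least $y_i$. So some exit $b$ is optimal, and
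$$
(1-p_b)\,y+p_b\,r(b)\in X(s).
$$
The $i$-th coordinate of this point is at most $m_i$, so the point is low. It is also nearer to $C$ than $y$ is, a contradiction.

**Step 3: the final contradiction.**

By Step 1 and Lemma 3(a), $y_j\ge V_j$ for all players $j$. Since $y$ is low, Step 2 gives an active player $i$ with $m_i<y_i=V_i$. By (F4) and the definition of an active player, $v_i$ is not constant on $D$.

For $s\in D$, let $J(s)=\{j:v_j(s)=y_j\}$. Among the sets $J(s)$ that contain $i$, choose one, $J$, that is maximal under inclusion. Put
$$
U=\{s\in D:J(s)=J\}=\{s\in D: J(s)\supseteq J\}.
$$
This is a nonempty proper subset of $D$. Moreover,
$$
\text{a $D$-internal action at $s\in U$ is $U$-internal if it is conservative or } o(s)\notin J.\tag{2}
$$
Indeed, such an action $a$ satisfies $a\cdot v_j\ge v_j(s)=y_j$ for all $j\in J$, while $v_j\le y_j$ on $D$.

By (F1), take a component $D'\subseteq U$ whose exits are $U$-exits. Label its external edges by $w$ if they are $D$-external, and by $y$ otherwise. By induction, there are a state $s\in D'$, a point $x\in X(s)\cap W$ and a player $k$, active in $D'$, with $x_k\le M_k'$.

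*Case $k\in J$.* On $D'$, the function $v_k$ is constant and equal to $y_k=V_k$. We have $m_k\le y_k$, by Step 2 if $k$ is active in $D$ and by definition otherwise. Hence $m_k'\le y_k=V_k'$. To be active in $D'$, player $k$ must therefore have a conservative $D'$-exit. By (2), it is a $D$-exit. So $k$ is active in $D$, and (F4) gives $m_k\ge y_k$. This contradicts Step 2.

*Case $k\notin J$.* By (2), at her states in $D'$ the $D$-internal and $D'$-internal actions coincide. So do the exits and the external edges, and $r'(a)=r(a)$ there. Hence $m_k'\le m_k$ and $M_k'\le M_k$. If $k$ were inactive in $D$, she would be inactive in $D'$. So she is active in $D$, and $x$ is low for $D$. Finally, $m_k'<y_k$ by Step 2, and $V_k'<y_k$ because $k\notin J$. Thus $x_k<y_k$, so $x\ne y$. This contradicts (1). ∎

We can now prove the main result.

**Theorem 1.** *Let a multiplayer PSG have bounded, Borel, prefix-independent payoffs. For every $\varepsilon>0$, it has an $\varepsilon$-equilibrium in which all strategies are deterministic and choose only vertices of the polytopes.*

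*Proof.* Let $W=\{x\in[0,1]^{n+1}:x_0=0\}$ and $U=\{s:X(s)\cap W=\emptyset\}$. By Lemma 3(d), $U$ contains no core. By Proposition 2, every component in $U$ is good.

Every edge $(s,t)$ that leaves $U$ can be labelled by a point of $X(t)\cap W$. If $U$ were nonempty, Lemma 4 would give $X(s)\cap W\ne\emptyset$ for $s\in U$. Hence $U=\emptyset$, and Lemma 2 applies. ∎

The theorem also yields equilibria for the usual objectives that are not prefix-independent. Call a game *almost surely stopping* if, from every state and under every profile, the play reaches an absorbing state with zero rewards with probability $1$.

**Corollary 1.** *The conclusion of Theorem 1 also holds if each player maximizes any one of the following, with rewards assigned to states:*

- *the probability of an $\omega$-regular property, such as reachability or safety;*
- *an expected average reward, defined by $\liminf$ or $\limsup$;*
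- *an expected discounted reward;*
- *an expected total reward, provided the game is almost surely stopping.*

*Proof.* Discounted rewards are uniformly approximated by their sums over the first $k$ steps.

The same holds in expectation, uniformly over profiles, for total rewards in a stopping game. To see this, call the absorbing states with zero rewards terminal. Every nonempty set of non-terminal states has a state with no internal action, since otherwise some profile would stay in the set forever. Remove such states one at a time. Each action then moves to a terminal or previously removed state with probability at least $p$, the least positive probability in any action. So every profile terminates within $|S|$ steps with probability at least $p^{|S|}$.

Replace the discounted and total rewards by truncations with error at most $\varepsilon/3$. Form the product of the game with a finite deterministic automaton that stores the first $k$ states and runs a deterministic parity automaton for each $\omega$-regular property.

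In the product, every payoff is a parity condition, an average reward, or the $\limsup$ of a stored number. All of these are bounded, Borel and prefix-independent. The automaton's state is a function of the history, so strategies of the two games correspond, and so do vertices. A pure $\varepsilon/3$-equilibrium of the product is thus a pure $\varepsilon$-equilibrium of the original game. ∎

## 6 Concluding remarks

Hiding the chosen distribution can destroy exact equilibria. For prefix-independent payoffs it never destroys approximate ones, and the vertices of the polytopes suffice to play them.

Our proof uses compactness and gives no bound on memory or running time. The punishments need not be credible, so we do not claim subgame perfection. The induction also relies on there being finitely many different continuation games. We do not know whether Theorem 1 holds for arbitrary bounded Borel payoffs.

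## A Full proofs

### Proof of Lemma 1

We use Martin's Borel determinacy theorem [7, Theorem 20.5]. It states that a two-player game with alternating moves, played on a pruned tree over any discrete set and with a Borel winning condition, has a winning strategy for one of the players.

Fix $i$ and $s$. For $\varphi\in[0,1]^S$, let $T_t\varphi$ be the maximum of $a\cdot\varphi$ over $A(t)$ if $o(t)=i$, and the minimum otherwise.

For $c\in(0,1]$, consider the following game, starting with $s_0=s$ and $c_0=c$. In round $k$:

- Claimer names $\varphi_k\in[0,1]^S$ with $T_{s_k}\varphi_k\ge c_k$;
- Challenger picks $s_{k+1}$ with $c_{k+1}:=\varphi_k(s_{k+1})>0$.

Claimer wins if $\liminf c_k\le f_i(s_0s_1\cdots)$. Legal moves always exist and the winning condition is Borel, so the game is determined.

*Suppose Claimer wins.* Player $i$ runs the winning strategy, treating the observed states as Challenger's moves. At her own states she picks an action with $a\cdot\varphi_k\ge c_k$. If the play reaches a state where $\varphi_k$ vanishes, we set all later $c_j$ to $0$, and she plays any pure strategy. Whatever the others do, $(c_k)$ is a bounded submartingale whose limit is at most $f_i$. So she secures $c$.

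*Suppose Challenger wins,* by a strategy $\tau$. The other players maintain a position consistent with $\tau$, as a function of the observed history. In round $k$, put
$$
u(t)=\inf\{\varphi(t):\varphi\text{ is legal and $\tau$ answers it with }t\},\qquad\inf\emptyset=1 .
$$
Then $T_{s_k}u\le c_k$. Otherwise $\varphi=\max(u-\eta,0)$ would be legal for small $\eta>0$, and the answer $t$ of $\tau$ would satisfy $0<\varphi(t)<u(t)$.

If $o(s_k)\ne i$, the owner picks an action minimizing $a\cdot u$. Whoever moves, the conditional expectation of $u(s_{k+1})$ is then at most $c_k$.

If the observed state $s_{k+1}$ is the answer of $\tau$ to some legal $\varphi$, extend the position by such a $\varphi$ with $\varphi(s_{k+1})\le u(s_{k+1})+\delta2^{-k-1}$. Otherwise set all later $c_j$ to $1$, and let the other players use any pure strategies. Then $c_k+\delta2^{-k}$ is a supermartingale and $\liminf c_k\ge f_i$. So player $i$ is held to $c+\delta$.

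Let $v_i(s)$ be the supremum of the $c$ for which Claimer wins, or $0$ if there is none. This gives the first assertion. By prefix-independence, player $i$ can secure $T_sv_i-\delta$ and can be held to $T_sv_i+\delta$, using one optimal step followed by the strategies above. Hence $v_i(s)=T_sv_i$. ∎

### Proof of Lemma 2

Histories record the initial state, so it suffices to treat one initial state $s$. Let $\delta\in(0,1)$, and take a $\delta$-stable plan $(\sigma,L)$ from $s$ whose outcome $x$ has $x_0\le\delta$.

For a history $h$ with no proper prefix in $L$, let $q(h)$ be the probability of an alarm when $\sigma$ is followed from $h$. Thus $q=1$ on $L$, and $q(h)=\sum_t\sigma(h)(t)\,q(ht)$ otherwise. For each player $j$, define
$$
\Lambda_j(s_0\cdots s_k)=\prod_{l<k,\ o(s_l)=j}\frac{q(s_0\cdots s_{l+1})}{q(s_0\cdots s_l)},
$$
where a factor with denominator $0$ is read as $1$.

If $j$ follows $\sigma$, then $\Lambda_j$, stopped at the alarm, is a nonnegative martingale starting at $1$, whatever the others do. By the maximal inequality, it reaches $\delta^{-1/n}$ with probability at most $\delta^{1/n}$.

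At an alarm $h$ we blame one player:

- If $h$ contains a transition of probability $0$ under $\sigma$, blame the player who made the first such move.
- Otherwise $q$ is positive on all prefixes of $h$, and $\prod_j\Lambda_j(h)=1/q(s)\ge1/\delta$. Blame a player $j$ with $\Lambda_j(h)\ge\delta^{-1/n}$.

If only $i$ deviates, then almost surely only she makes transitions of probability $0$ under $\sigma$. So another player is blamed with probability at most $n\delta^{1/n}$.

Let $\sigma^*$ follow $\sigma$ until an alarm. From the state $t$ at which it occurs, the others hold the blamed player $j$ to $v_j(t)+\delta$ by Lemma 1, and $j$ uses any pure strategy.

Under $\sigma^*$, player $i$ receives at least $x_i-\delta$. Under a deviation of hers, the expectation of $f_i$ exceeds that of $g_i$ by at most $\delta+n\delta^{1/n}$. The expectation of $g_i$ is at most $x_i+\delta$. Her gain is therefore at most $3\delta+n\delta^{1/n}$, which is below $\varepsilon$ for small $\delta$. ∎

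### Proof of Lemma 3

In this proof, "within $\delta$" refers to every coordinate.

**(a)** The plan with $L=\{s\}$ is $0$-stable and has outcome $(1,v(s))$.

Now take any plan, and let $i$ deviate to a strategy that secures $v_i(s)-\eta$. The others could follow the plan and, after an alarm at $t$, hold her to $v_i(t)+\eta$. So the deviation gives $g_i$ an expectation of at least $v_i(s)-2\eta$. A $\delta$-stable plan therefore has $x_i\ge v_i(s)-\delta$.

**(b)** For each edge $(s,t)$, take a $\delta$-stable plan from $t$ with outcome within $\delta$ of $z(t)$. Play $a$, and then follow the plan of the state reached, with its alarms. By prefix-independence, the outcome is within $\delta$ of $a\cdot z$. A player other than $o(s)$ gains at most $\delta$ by deviating. The owner obtains at most $\max_b b\cdot z_{o(s)}+2\delta$. So the plan is $3\delta$-stable.

**An estimate for (c) and (d).** Consider a plan that starts with a phase, possibly infinite, inside a component $D$. During this phase, the prescribed actions are $D$-internal, and any external edge raises an alarm. Suppose that a player $i$ and a number $c$ satisfy
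$$
\sum_{t:\,(s,t)\text{ external}}a(t)\,\bigl(v_i(t)-c\bigr)\le0\quad\text{for every $D$-exit $a\in A(s)$ of player $i$}.\tag{3}
$$
Let $E$ be the event that the phase ends through an external edge. Summing (3) over the histories of the phase gives $\mathbb E[(g_i-c)\mathbf 1_E]\le0$ under every deviation of $i$. Hence, if all other ways of ending the phase or of staying in it forever give her at most $c$, no deviation gives her more than $c$.

**(c)** Take a $\delta$-stable plan from $t$ with outcome within $\delta$ of $x$. At each other state of $D$, choose an internal action that decreases the distance to $t$ along arcs with positive probability. Under these actions, $t$ is reached from $s$ in fewer than $N$ steps with probability at least $1-\delta$, for $N$ large enough.

Play these actions until $t$ is reached along arcs, and then start the plan from $t$. Raise an alarm if an external edge is taken first, or if $N$ steps pass first. The outcome is within $2\delta$ of $x$.

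Put $c=x_i+2\delta$. Inequality (3) holds by (a) and $m_i\le x_i$. Reaching $t$ gives a deviating player $i$ at most $c$. Missing the deadline gives her at most $V_i\le c$. So the plan is $4\delta$-stable, and letting $\delta\to0$ gives $x\in X(s)$.

**(d)** Let $D$ be a core, and let $u_i$ be the constant value of $v_i$ on it. No exit is conservative. So for all small $\delta>0$, every exit $a$ of every player $i$ has $a\cdot v_i\le u_i-\delta$.

Put $\eta=\delta/(2n)$ and fix a starting state in $D$. Let $\sigma$ consist of pure strategies $\sigma_i$ that secure $u_i-\eta$ from it. Call a history *bad for $i$* if $\sigma_i$ prescribes an exit there, or if her continuation payoff under $\sigma$ is below $u_i-\delta$. Let $\theta$ be the first time at which the history is bad for some player. Up to and including time $\theta$, the play is in $D$.

Let the opponents of $i$ follow $\sigma$ until time $\min(\theta,k)$. At that time they can hold her to $u_i$, up to an arbitrarily small error. If the history is bad for her, they can hold $\sigma_i$ to $u_i-\delta$ in the same sense. They do so by punishing her after the exit, or by continuing with $\sigma$. Hence
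$$
u_i-\eta\le u_i-\delta\,\mathbb P^\sigma(\theta\le k\text{ and the history at time $\theta$ is bad for } i).
$$
Letting $k\to\infty$ and summing over $i$ gives $\mathbb P^\sigma(\theta<\infty)\le n\eta/\delta=1/2$.

Almost surely on $\{\theta=\infty\}$, the play uses only arcs of $D$. On the same event, $f_i\ge u_i-\delta$ almost surely for all $i$, because the continuation payoffs converge to $f_i$ by Lévy's theorem.

Divide $[0,1]^n$ into finitely many cubes of side at most $\delta$. We obtain a Borel set $B\subseteq\{\theta=\infty\}$ of positive probability and a vector $z\in[0,1]^n$ such that:

- plays in $B$ use only arcs of $D$;
- $|f_i-z_i|\le\delta$ on $B$, and $z_i\ge u_i-\delta$, for all $i$.

By Lévy's zero-one law, some history $h$ of positive probability has $\mathbb P^\sigma(B\mid h)>1-\delta$. Let $s\in D$ be its last state, and let $\sigma'$ be the continuation of $\sigma$ after $h$. By inner regularity, there is a closed set $F$ of plays from $s$, each continuing $h$ to a play of $B$, with $\mathbb P^{\sigma'}_s(F)>1-\delta$. By prefix-independence, $|f_i-z_i|\le\delta$ on $F$.

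Let $L$ consist of the minimal histories from $s$ that have no extension in $F$. Since $F$ is closed, the plays without an alarm are exactly those of $F$. The plan $(\sigma',L)$ therefore has outcome within $2\delta$ of $(0,z)$. Before an alarm, it prescribes only internal actions, and any external edge raises an alarm.

Put $c=z_i+\delta\ge u_i$. Inequality (3) holds, because its left-hand side is at most $a\cdot v_i-u_i\le0$. An alarm reached along an arc pays $u_i\le c$, and a play in $F$ pays at most $c$. So the plan is $3\delta$-stable.

Finally, let $\delta\to0$ along a sequence on which $s$ is constant and $z$ converges. The limit of $(0,z)$ belongs to $X(s)$. ∎
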